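# Nonparametric Implied Dynamics in Markov Factor Models with Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a panel of short-dated European options reveals the entire risk-neutral dynamics of an asset, including the joint law of the jumps in its price, volatility and jump intensity. The setting is a time-homogeneous Markov model with latent factors, in which returns do not depend on the price level. For compact factor spaces, under regularity and spectral conditions that cover reflected elliptic jump-diffusions in any dimension, the answer is positive for a generic spot variance function. The set of option surfaces then determines the transition law of the price and the factors, and the options make the market approximately complete. For affine models with exponential moments, the same holds under an explicit nonresonance condition. That condition cannot be dropped: we construct two models whose European option prices agree in every state and whose VIX futures prices differ in every state. When the transition law is identified, a convex minimum distance estimator recovers it consistently from noisy options as strikes, maturities and observed states become dense. In affine models with $d$ factors and real nonresonant mean reversion rates, $d+1$ dates in general position and finitely many maturities give each mixed jump moment of order at least three, with error of the order of the square root of the strike mesh.

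*MSC2020 subject classifications.* Primary 62G05, 62M05; secondary 91G20, 47A55.

*Key words and phrases.* Affine process, identification, Lévy measure, market completeness, options, volatility jumps.

## 1. Introduction

Options are studied in order to learn how risks are priced. Three of these risks are jumps in the price, shocks to volatility and shocks to the jump intensity, and in a crash they arrive together. Qin and Todorov [25] showed that short-dated options reveal the first of them nonparametrically, through the Lévy density of the price. That density is one marginal of the joint jump measure. It does not say how far volatility is expected to rise when the market falls by a given amount, or how much likelier a second fall becomes.

Such questions are usually answered with a parametric model [2] or with options on volatility itself [29]. The reason is that a European payoff depends on the price alone. An option surface gives only the one-dimensional marginals of the price [6], and very different processes share these marginals [15].

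We show that a panel of surfaces can contain the whole risk-neutral law. We work with time-homogeneous Markov factor models, a restriction that [25] does not need. The factors are latent, and their drift, diffusion and jump measure are not parametrized.

Our approach is as follows. An option with maturity $s+T$ becomes, after time $s$, an option with maturity $T$. Today's surface is therefore a mixture of the surfaces that can occur at time $s$, each shifted by a return. The mixing distribution is the joint risk-neutral law of the return and the new factor value. We prove that this distribution is unique, and we estimate it by writing today's surface as a convex combination of shifted surfaces from other dates.

Uniqueness is not a matter of counting equations. A surface has two arguments, while with $d$ factors the unknown distribution lives in dimension $d+1$. Our main result, Theorem 1, shows that uniqueness is nevertheless generic, for maturities in an arbitrarily short interval. It applies to compact factor spaces under assumptions A1–A2 below. The law of the factors, the leverage and the jump measure are held fixed, and only the spot variance function has to avoid countably many algebraic hypersurfaces.

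Affine models are special, so we treat them separately. Given exponential moments, Theorem 2 proves uniqueness when the factor loadings of the VIX term structure satisfy no polynomial relation. Theorem 3 shows that uniqueness can fail when one factor runs exactly twice as fast as another. Theorems 4 and 5 concern estimation from noisy prices.

Three lines of earlier work are close to ours. The first is nonparametric inference from options. It has recovered Lévy triplets [4], spot Lévy densities [25], spot volatility [30], and volatility of volatility and leverage [8]. Kow and Kow [20] identify the diffusion coefficient of one continuous variance factor with known drift and no leverage. Ross [27] uses a mixture equation like ours for a finite chain whose state is the index level, so that no latent state has to be recovered. To our knowledge, no earlier result identifies an unrestricted joint jump measure of the price and latent factors from options on the price.

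The second line concerns the completion of markets by options. Diffusion models are treated in [26, 10, 28], and Davis and Obłój [10] name the discontinuous case as an open problem. Markets with jumps and a continuum of assets are studied in [5, 16]. Kramkov and Pulido [21] show that completeness is generic in an analytic family once one member is known to be complete. In our setting, the existence of such a member is the main difficulty.

The third line is control theory. We use the eigenvector test of Fattorini [13] and the idea of perturbing a potential [1, 24]. The latter papers treat self-adjoint differential operators. Our generators are nonlocal and need not be self-adjoint or have unique continuation, and we use a Fredholm index argument instead (Lemma 1). The algebraic condition in Theorem 2 is the counterpart of one in [31] for ensembles of deterministic linear systems.

Section 2 formulates the problem and Section 3 lists the assumptions. Identification is treated in Section 4 and estimation in Section 5. Section 6 concludes, and Section 7 contains the proofs.

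## 2. Setup and notation

Interest rates and dividends are zero. The log-price is $x_t$, and the latent factor $Y_t$ takes values in $E$, which is either a compact metric space or $\mathbb R_+^d$. Under the risk-neutral measure $\mathbb Q$, the conditional law of $(x_{t+s}-x_t,Y_{t+s})$ given $\mathcal F_t$ is $K_s(Y_t;dx,dy')$.

A *model* is such a family of transition kernels that is weakly continuous in $(s,y)\in[0,\infty)\times E$ and satisfies $\int e^xK_s(y;dx,dy')=1$. We write $\mathbb Q_y$ and $\mathbb E_y$ when $x_0=0$ and $Y_0=y$. For a jump-diffusion, $\nu(y;dx,dy')$ denotes the intensity of jumps that move the log-price by $x$ and the factor to $y'$. It is determined by $K$, and the object estimated in [25] is the density of its $x$-marginal.

For log-moneyness $k$ and maturity $T$, put
$$
p_T(k,y)=\mathbb E_y(e^k-e^{x_T})^+,\qquad \phi_T(u,y)=\mathbb E_y e^{ux_T},\qquad \alpha(u)=\tfrac12(u^2-u).
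$$
We call $(k,T)\mapsto p_T(k,y)$ the *surface* in state $y$. The out-of-the-money option price is $O_T(k,y)=p_T(k,y)-(e^k-1)^+$. The squared VIX with horizon $T$ is $-2\mathbb E_yx_T/T$.

Let $J\subset(0,\infty)$ be a nonempty open interval. By iterated expectations, $m=K_s(y;\cdot)$ solves
$$
p_{s+T}(k,y)=\int e^x\,p_T(k-x,y')\,m(dx,dy'),\qquad k\in\mathbb R,\ T\in J. \tag{2.1}
$$
Put prices determine a distribution. Hence, for a probability measure $m$, (2.1) is equivalent to
$$
\phi_{s+T}(u,y)=\int e^{ux}\phi_T(u,y')\,m(dx,dy'),\qquad T\in J, \tag{2.2}
$$
for all $u\in i\mathbb R$. It also implies (2.2) for all real $u$, with both sides possibly infinite.

**Definition.** A model is *recoverable* if, for every $y\in E$, $s>0$ and $J$, the only probability measure that solves (2.1) is $K_s(y;\cdot)$.

For estimation, we observe options on dates $t_0,t_1,\dots$. We condition on the path of $(x,Y)$, so the unobserved states $y_j=Y_{t_j}$ are nonrandom. The log-moneyness grid is $-\bar k=k_0<\dots<k_{l^*}=\bar k$, with gaps at most $\Delta\le1$. The observations are
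$$
\widehat O_{j,T}(k_l)=O_T(k_l,y_j)+\varepsilon_{j,T,l}.
$$

## 3. Assumptions

The first two assumptions concern a reference model $(x^0,Y)$ with compact $E$. Let $\mathcal C$ be the space of complex continuous functions on $E$.

**A1.** *There is $\delta>0$ such that, for complex $|u|<\delta$, the maps $f\mapsto\mathbb E_\cdot[e^{ux^0_t}f(Y_t)]$ form a strongly continuous semigroup on $\mathcal C$. The generators $L(u)$ have a common domain $D$. With the graph norm of $L=L(0)$ on $D$, the map $u\mapsto L(u)$ is holomorphic into the bounded operators from $D$ to $\mathcal C$.*

**A2.** *$L$ generates an analytic semigroup and has compact resolvent. Its generalized eigenfunctions span a dense subspace of $\mathcal C$.*

For continuous $V\ge0$ and an independent Brownian motion $W$, let $K^V$ be the model with log-price
$$
x_t=x_t^0+\int_0^t\sqrt{V(Y_r)}\,dW_r-\frac12\int_0^tV(Y_r)\,dr .
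$$
Varying $V$ changes the spot variance. It leaves the law of the factors, their covariation with the price and the jump measure unchanged.

The next two assumptions describe the affine case.

**A3.** *$E=\mathbb R^d_+$, and $(x,Y)$ is a conservative affine process [11] whose characteristics depend only on $Y$. Its jump measures have a finite exponential moment of some positive order outside the unit ball.*

Let $F(u,w)+R(u,w)\cdot y$ be the Lévy–Khintchine exponent of $(x,Y)$ in state $y$, in Laplace form. Under A3, $F$ and $R$ are holomorphic near zero and vanish there. By [11, 19],
$$
\mathbb E_ye^{ux_t+w\cdot Y_t}=e^{A_t(u,w)+B_t(u,w)\cdot y},\qquad \partial_tA=F(u,B),\quad\partial_tB=R(u,B), \tag{3.1}
$$
with $A_0=0$ and $B_0=w$. On any bounded time interval this holds for $(u,w)$ in a complex neighborhood of zero, where $A$ and $B$ are holomorphic. It also holds for $u=0$ and all $w\le0$. Set
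$$
M=\partial_wR(0,0),\qquad c=\partial_uR(0,0),\qquad \beta(T)=\partial_uB_T(0,0)=\int_0^Te^{tM}c\,dt .
$$
Then $\mathbb E_yx_T=\mathbb E_0x_T+\beta(T)\cdot y$, and $-M^\top$ is the mean reversion matrix of the factors.

**A4.** *No nonzero polynomial on $\mathbb R^d$ vanishes on the curve $\{\beta(T):T>0\}$.*

The last assumption is used only for estimation.

**A5.** *For each date and maturity, the errors $\varepsilon_{j,T,l}$ are centered and uncorrelated across strikes. They satisfy $\mathbb E\varepsilon_{j,T,l}^2\le C\,O_T(k_l,y_j)^2$ for a fixed constant $C$.*

Assumptions A1–A2 involve no symmetry and no bound on the dimension. The main example is the following.

**Example 1.** Let $E$ be the closure of a bounded smooth domain in $\mathbb R^d$. Let $Y$ have a smooth positive definite diffusion matrix $a$ and conormal reflection at the boundary. Let the drift coefficient $b$ of $Y$, the diffusive variance $v$ of $x^0$ and the diffusive covariance $\gamma$ between $x^0$ and $Y$ be Lipschitz, with $\gamma^\top a^{-1}\gamma\le v$. Let
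$$
\nu(y;dx,dy')=\nu_0(y;dx)\,\delta_y(dy')+\nu_1(y,y';dx)\,dy',
$$
where $(x^2\wedge1)e^{2|x|}\nu_0$ and $e^{2|x|}\nu_1$ are finite measures, weakly continuous in $y$ and in $(y,y')$ respectively. Then
$$
\begin{aligned}
L(u)f={}&\tfrac12\operatorname{div}(a\nabla f)+(b+u\gamma)\cdot\nabla f+\alpha(u)vf\\
&+\int\big[e^{ux}f(y')-f(y)-u(e^x-1)f(y)\big]\nu(y;dx,dy').
\end{aligned} \tag{3.2}
$$
Price jumps may have infinite variation, and the jumps of the price and the factors may be dependent. Lemma 2 verifies A1–A2 for this class.

Assumption A4 is implied by the following nonresonance condition.

**(NR)** *The eigenvalues $\lambda_1,\dots,\lambda_d$ of $M$ are linearly independent over the rationals, and $c$ has a nonzero coordinate along each eigenvector.*

Indeed, under (NR) the curve $\beta(T)$ is an invertible affine image of $(e^{\lambda_1T},\dots,e^{\lambda_dT})$. Distinct monomials in these functions have distinct exponents, so they are linearly independent.

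For $d=1$, A4 says only that $c\ne0$, that is, that the factor affects the VIX. It therefore holds in the double-jump model of [12] and in the simulation model of [25]. Assumption A5 allows for the proportional errors of [25].

## 4. Nonparametric recovery of the dynamics

We first record what recoverability gives.

**Proposition 1.** *Let the model be recoverable and fix any $\tau>0$.*

*(a) Distinct states have distinct surfaces on $T\le\tau$.*

*(b) On any filtered probability space, let $(x',Y')$ be an adapted process with values in $\mathbb R\times E$. Suppose that, for all $t$, $k$ and $T\le\tau$,*
$$
\mathbb E'\big[(e^k-e^{x'_{t+T}-x'_t})^+\mid\mathcal F'_t\big]=p_T(k,Y'_t)\quad\text{a.s.}
$$
*Then $(x',Y')$ is Markov with transition kernels $K$.*

*(c) Let $0<s<\tau$. Every integrable function of $(x_{js},Y_{js})_{j\le n}$ is an $L^1(\mathbb Q_y)$-limit of terminal values of self-financing portfolios. These portfolios hold cash and finitely many puts with time to maturity at most $\tau$, and they are rebalanced only at multiples of $s$.*

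In (b), the competing dynamics need not be Markov or equivalent to $\mathbb Q$. By (a), the state is just a label for the current surface. Thus the set of surfaces, with no information on their order in time, determines the risk-neutral law and in particular the joint jump measure. Part (c) is approximate completeness, and it covers VIX derivatives.

**Theorem 1.** *Suppose A1–A2 hold. There are countably many nonzero continuous polynomials $\wp_\lambda:\mathcal C\to\mathbb C$ such that $K^V$ is recoverable whenever $V\ge0$ and $\wp_\lambda(V)\neq0$ for all $\lambda$.*

*In particular, let $\mathcal B$ be a separable Banach space that is continuously and densely embedded in the real continuous functions on $E$. The nonnegative $V\in\mathcal B$ for which $K^V$ is not recoverable lie in a meager set that is null for every Gaussian measure with full support on $\mathcal B$.*

**Remark 4.1.** Some $V$ must in general be excluded. If $x^0=0$ and $V$ is constant, every state has the same Black–Scholes surface. In Example 1 one may take $\mathcal B=C^r(E)$ for any integer $r$, so the result does not rely on rough variance functions.

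The mechanism is as follows. The term structure of the power claim $e^{ux_T}$ is the orbit of the constant function $1$ under the semigroup generated by $L(u)+\alpha(u)V$. At $u=0$ this orbit is a single point. We show that, for generic $V$ and small $u\ne0$, it spans the whole spectral subspace that emanates from any given eigenvalue of $L$. Analyticity in $u$ then allows us to pass to the limit $u\to0$ without losing these subspaces.

For affine models, genericity is replaced by a condition that can be checked.

**Theorem 2.** *A model that satisfies A3–A4 is recoverable.*

Apart from exponential moments, the jump measures enter this condition only through $M$ and $c$. The next result shows that the arithmetic in (NR) is not an artifact of the proof.

**Theorem 3.** *Suppose A3 holds. Suppose also that the Lévy measure in $F$ dominates a positive multiple of Lebesgue measure on some open ball in $\mathbb R\times(0,\infty)^d$. Assume one of the following:*

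*(i) $R(u,w)=-2\alpha(u)c+Mw$, and A4 fails.*

*(ii) $d=2$ and, for some $\kappa>0$, $\xi\ge0$ and $|\rho|\le1$,*
$$
R_j(u,w)=j\kappa\big\{\alpha(u)+(\rho\xi u-1)w_j+\tfrac12\xi^2w_j^2\big\},\qquad j=1,2 .
$$

*Then there is a second model satisfying A3, with a different jump measure, that has the same $p_T(k,y)$ for all $T$, $k$ and $y$. In particular, neither model is recoverable. In case (ii), the second model can be chosen so that its VIX futures prices are strictly lower in every state and for every positive expiry.*

Case (i) consists of Ornstein–Uhlenbeck variance factors of the type in [3]. Among such models with the stated jump density, A4 is therefore necessary and sufficient. Case (ii) is a two-factor Heston model with jumps, in which the second factor runs twice as fast as the first. Both factors can be read off the surface, and the price Lévy measure and the spot VIX agree in the two models. Yet no amount of European option data tells which VIX futures price is correct.

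## 5. Estimation from noisy options

Following [7, 25], we estimate $\mathbb E_{y_j}g(x_T)$ by
$$
\widehat E_{j,T}[g]=g(0)+\sum_{l=1}^{l^*}(g''-g')(k_{l-1})\,e^{-k_{l-1}}\,\widehat O_{j,T}(k_{l-1})\,(k_l-k_{l-1}). \tag{5.1}
$$
Write $\hat f_{j,T}(u)$ for this quantity when $g(x)=e^{iux}$.

Fix $0<s<\tau$ and an open interval $J\subset(0,\tau-s)$. Let $\mathcal T_n$ be increasing finite subsets of $J$ whose union is dense in $J$. We use maturities $s+\mathcal T_n$ on date $t_0$ and maturities $\mathcal T_n$ on dates $t_1,\dots,t_n$. For a probability measure $\omega$ on $\mathbb R\times\{1,\dots,n\}$, define the convex criterion
$$
\mathcal Q_n(\omega)=\max_{T\in\mathcal T_n}\int_{\mathbb R}\Big|\hat f_{0,s+T}(u)-\int e^{iux}\hat f_{j,T}(u)\,\omega(dx,dj)\Big|e^{-u^2}du .
$$
Let $\hat\omega_n$ be a measurable choice that is within $1/n$ of the infimum. Let $\widehat K_n$ be its image under $(x,j)\mapsto(x,y_j)$.

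Computing $\hat\omega_n$ requires neither the states nor their dimension. It assigns risk-neutral probabilities to scenarios of the form "the return is $x$, and the market then looks as it did on date $t_j$."

For a fixed $\delta\in(0,1]$, put $\Lambda_n=\max_{0\le j\le n}\sup_{T\le\tau}\mathbb E_{y_j}e^{\delta|x_T|}$.

**Theorem 4.** *Suppose A5 holds. Suppose that either the model is recoverable and $E$ is compact, or A3–A4 hold. Assume that the closure of $\{y_j:j\ge1\}$ contains the support of $Y_s$ under $\mathbb Q_{y_0}$, and that*
$$
n\,|\mathcal T_n|\,\Lambda_n^2\,(\Delta+e^{-\delta\bar k})\to0 . \tag{5.2}
$$
*Then $\widehat K_n\to K_s(y_0;\cdot)$ weakly, in probability.*

In affine models, a fixed panel suffices for any fixed moment. The factors are latent, so we report their jumps in the observable coordinates
$$
z(y)=(\mathbb E_yx_{T_1},\dots,\mathbb E_yx_{T_d}).
$$
These are rescaled squared VIX levels at $d$ horizons.

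**Theorem 5.** *Suppose A3, A5 and (NR) hold, with real eigenvalues. Fix $N\ge3$, $s>0$ and distinct positive maturities $T_a$, $1\le a\le\binom{N+d}{d}$. Suppose that the maturities $T_a$ and $s+T_a$ are observed on $d+1$ dates with affinely independent states $y_0,\dots,y_d$. Let $\Delta\to0$ and $\bar k/\ln(1/\Delta)\to\infty$.*

*Then $z$ is an invertible affine map, and the mixed jump moments*
$$
\int x^{n_0}\prod_{a=1}^d\big(z_a(y')-z_a(y_j)\big)^{n_a}\,\nu(y_j;dx,dy'),\qquad 3\le n_0+\dots+n_d\le N, \tag{5.3}
$$
*can be estimated with error $O_p(\sqrt\Delta)$. The estimators use no feature of the model other than $d$.*

The estimators are constructed in Section 7.7 from linear systems and one matrix logarithm. As in [25], moments of order three and higher are used because the diffusion does not contribute to them.

## 6. Conclusion

In the two classes of Markov models studied here, European options typically identify the joint risk-neutral law of the price and its latent factors. Volatility derivatives then provide overidentifying restrictions, while in resonant models they can carry information that European options lack.

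We have not obtained a convergence rate for the whole transition law, and we have not studied finite-sample performance. The bound in Theorem 5 is for a fixed model, and its constant can be large near a resonance.

## 7. Proofs

Throughout, $C$ denotes a constant whose value may change between occurrences. The lemmas are collected in Section 7.8.

### 7.1. Spectral decomposition and notation

Assume A1–A2 in this subsection. Let $\mathcal M$ be the space of complex measures on $E$, which is dual to $\mathcal C$ under $\langle\eta,f\rangle=\int f\,d\eta$. A function $U\in\mathcal C$ also denotes multiplication by $U$. We use two facts from [18].

**(K1)** A generator of an analytic semigroup remains one under perturbations with sufficiently small relative bound (Section IX.2).

**(K2)** Suppose a bounded operator between Banach spaces has closed range and finite-dimensional kernel. Then so does every compact perturbation of it. The index, $\dim\ker-\operatorname{codim}\operatorname{ran}\in\mathbb Z\cup\{-\infty\}$, is unchanged (Theorem IV.5.26).

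Fix an eigenvalue $\lambda$ of $L$ and a small circle $\Gamma$ that isolates it. Let $(u,U)$ range over a small ball around zero in $\mathbb C\times\mathcal C$. By a Neumann series, $(\zeta-L(u)-U)^{-1}$ exists for $\zeta\in\Gamma$, is compact, and is holomorphic in $(u,U)$. Define
$$
\Pi(u,U)=\frac1{2\pi i}\oint_\Gamma(\zeta-L(u)-U)^{-1}d\zeta,
$$
$$
g_j(u,U)=\frac1{2\pi i}\oint_\Gamma\zeta^j(\zeta-L(u)-U)^{-1}1\,d\zeta=(L(u)+U)^j\,\Pi(u,U)1 .
$$
Let $\Pi_\lambda=\Pi(0,0)$, and let $q$ be its rank. Shrink the ball so that $\|\Pi(u,U)-\Pi_\lambda\|<1$. Each of the two projections then maps the range of the other isomorphically onto its own range, and the same holds for their adjoints.

Let $\Theta_\lambda(u,U)$ be the determinant of $\Pi_\lambda g_0,\dots,\Pi_\lambda g_{q-1}$ in a fixed basis of $\operatorname{ran}\Pi_\lambda$. It is holomorphic, and
$$
\Theta_\lambda(u,U)\ne0\iff g_0,\dots,g_{q-1}\text{ span }\operatorname{ran}\Pi(u,U). \tag{7.1}
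$$

### 7.2. Proof of Proposition 1

(a) Suppose $y$ and $y'$ have the same surface on $T\le\tau$. For $s<\tau$, the measure $K_s(y';\cdot)$ solves (2.1) for $y$ with $J=(0,\tau-s)$. Hence $K_s(y;\cdot)=K_s(y';\cdot)$, and letting $s\downarrow0$ gives $y=y'$.

(b) The hypothesis says that, for $T\le\tau$, the conditional law of $x'_{t+T}-x'_t$ is the $x$-marginal of $K_T(Y'_t;\cdot)$. For $s<\tau$, let $m$ be a regular conditional law of $(x'_{t+s}-x'_t,Y'_{t+s})$ given $\mathcal F'_t$.

By iterated expectations, $m$ almost surely solves (2.1) with $y=Y'_t$ for all rational $k$ and rational $T\in(0,\tau-s)$. The integrand is continuous in $(k,T)$ and at most $e^k$, so the equation extends to all real $k$ and all $T\in(0,\tau-s)$. Thus $m=K_s(Y'_t;\cdot)$. Longer horizons follow by iteration.

(c) We use the duality argument of [17]. Let $\mathcal H_j=\sigma(x_{ls},Y_{ls}:l\le j)$ and $r_j=x_{(j+1)s}-x_{js}$. Holding puts from time $js$ to time $(j+1)s$ produces the gains
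$$
H\big\{e^{r_j}p_T(k-r_j,Y_{(j+1)s})-p_{s+T}(k,Y_{js})\big\},
$$
where $H$ is bounded and $\mathcal H_j$-measurable and $T<\tau-s$.

Let $h$ be $\mathcal H_n$-measurable with $|h|\le1/2$, and suppose it is orthogonal to the constants and to all these gains. The gains then have mean zero under $\mathbb Q'=(1+h)\mathbb Q_y$. As in (b), the $\mathbb Q'$-conditional law of $(r_j,Y_{(j+1)s})$ given $\mathcal H_j$ is $K_s(Y_{js};\cdot)$. Therefore $\mathbb Q'=\mathbb Q_y$ on $\mathcal H_n$, and $h=0$. The Hahn–Banach theorem gives the claim. ∎

### 7.3. Proof of Theorem 1

Condition on $(x^0,Y)$ and apply the Feynman–Kac formula. This shows that the semigroup $f\mapsto\mathbb E_\cdot[e^{ux_t}f(Y_t)]$ of $K^V$ has generator $L_V(u)=L(u)+\alpha(u)V$. In particular,
$$
\phi_T(u,\cdot)=e^{TL_V(u)}1 .
$$
Strong continuity for small real $u$ gives the weak continuity of $K^V$. By (K1), the semigroup is analytic for small $u$.

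*Step 1: the exceptional set.* Since $\alpha(0)=0$, each Taylor coefficient of $u\mapsto\Theta_\lambda(u,\alpha(u)V)$ at zero is a continuous polynomial in $V\in\mathcal C$.

Suppose all these polynomials were zero. Then $\Theta_\lambda$ would vanish on
$$
\{(u,\alpha(u)V):0<|u|<\epsilon,\ \|V\|<1\}
$$
for some $\epsilon>0$. This set is open, so $\Theta_\lambda$ would vanish identically, contrary to Lemma 1. Let $\wp_\lambda$ be one of the coefficients that is not the zero polynomial. There are countably many eigenvalues $\lambda$.

*Step 2: reduction to the semigroup.* Let $V\ge0$ satisfy $\wp_\lambda(V)\ne0$ for all $\lambda$, and let $m$ solve (2.1). For real $|u|<\delta$, the function $\phi_T(u,\cdot)$ is continuous and positive on the compact space $E$. Hence (2.2) gives $\int e^{ux}dm<\infty$, and likewise for $K^V_s(y;\cdot)$. Therefore
$$
\mu(u)=\int_{\mathbb R}e^{ux}\,\big(m-K^V_s(y;\cdot)\big)(dx,\cdot)
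$$
is a holomorphic $\mathcal M$-valued function on the strip $|\Re u|<\delta$.

For small real $u$, (2.2) gives $\langle\mu(u),e^{TL_V(u)}1\rangle=0$ for $T\in J$. By analyticity in $T$, this holds for all $T>0$. Taking Laplace transforms,
$$
\langle\mu(u),(\zeta-L_V(u))^{-1}1\rangle=0 \tag{7.2}
$$
for large $\Re\zeta$. The resolvent is compact, so the resolvent set is connected and (7.2) holds throughout it.

*Step 3: the limit $u\to0$.* Fix $\lambda$. Integrating (7.2) against $\zeta^j$ over $\Gamma$ shows that $\mu(u)$ annihilates every $g_j(u,\alpha(u)V)$. Since $\wp_\lambda(V)\ne0$, we have $\Theta_\lambda(u,\alpha(u)V)\ne0$ for all small $u\ne0$. By (7.1), for all small real $u\neq0$,
$$
\langle\mu(u),\Pi(u,\alpha(u)V)f\rangle=0,\qquad f\in\mathcal C. \tag{7.3}
$$

Suppose $\mu\not\equiv0$. Write $\mu(u)=u^n\tilde\mu(u)$ with $\tilde\mu$ holomorphic and $\tilde\mu(0)\ne0$. Divide (7.3) by $u^n$ and let $u\to0$. This shows that $\tilde\mu(0)$ annihilates $\operatorname{ran}\Pi_\lambda$. As $\lambda$ is arbitrary, A2 gives $\tilde\mu(0)=0$, a contradiction.

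Thus $\mu$ vanishes on the strip, and in particular on the imaginary axis. Uniqueness of Fourier transforms gives $m=K_s^V(y;\cdot)$.

*Step 4: size of the exceptional set.* A nonzero continuous polynomial on $\mathcal C$ cannot vanish on all real functions, so it does not vanish identically on $\mathcal B$. Its zero set in $\mathcal B$ is therefore closed and nowhere dense.

Now let $V$ be Gaussian with full support in $\mathcal B$. Its Cameron–Martin space is dense, so it contains a nonzero $H$ at which the top homogeneous part of $\wp_\lambda$ does not vanish. Write $V=V'+ZH$, where $Z$ is a nondegenerate real Gaussian variable independent of $V'$. Given $V'$, the quantity $\wp_\lambda(V'+ZH)$ is a polynomial in $Z$ with nonzero leading coefficient. It vanishes with probability zero. ∎

### 7.4. Proof of Theorem 2

Let $m$ solve (2.1). We first show that its Laplace transform is finite near zero.

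Jensen's inequality gives $\mathbb E_yx_T\le0$ for all $y\in\mathbb R_+^d$, so $\beta(T)\le0$ coordinatewise. Each coordinate of $\beta$ is analytic and, by A4, not identically zero. Hence there is $T\in J$ at which all coordinates are negative. For small $\epsilon\in(0,1/2)$, the vector $w_*=B_T(-\epsilon,0)$ then has positive coordinates.

The set of real $(u,w)$ with $\int e^{ux+w\cdot y'}dm<\infty$ is convex and is stable under decreasing $w$. By (2.2) and (3.1), it contains $(0,0)$, $(1,0)$ and $(-\epsilon,w_*)$. It therefore contains all $(u,w)$ with $|u|\le\epsilon/2$ and $w\le w_*/2$.

The same argument applies to $K_s(y;\cdot)$. Hence
$$
G(u,w)=\int e^{ux+w\cdot y'}\big(m-K_s(y;\cdot)\big)(dx,dy')
$$
is holomorphic near zero. By (2.2), $G(u,B_T(u,0))=0$ for $T\in J$ and small real $u$.

Suppose $G\not\equiv0$. Let $G_n$ be its nonzero homogeneous Taylor term of lowest degree $n$. Since $B_T(u,0)=u\beta(T)+O(u^2)$,
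$$
0=G(u,B_T(u,0))=u^nG_n(1,\beta(T))+O(u^{n+1}).
$$
The nonzero polynomial $G_n(1,\cdot)$ thus vanishes at $\beta(T)$ for $T\in J$, and by analyticity for all $T$. This contradicts A4. So the two Laplace transforms agree near zero, and $m=K_s(y;\cdot)$. ∎

### 7.5. Proof of Theorem 3

We first find a nonzero real polynomial $P$ such that, on each bounded interval of maturities $T\ge0$ and for small $u$,
$$
P(u,B_T(u,0))=0 . \tag{7.4}
$$

In case (i), $B_T(u,0)=-2\alpha(u)\beta(T)$. Let $P_0$ be a nonzero polynomial of degree $n$ that vanishes on $\beta$. Take $P(u,w)=\alpha(u)^nP_0(-w/(2\alpha(u)))$.

In case (ii), $B_T(u,0)=(b(\kappa T),b(2\kappa T))$, where
$$
b'=\alpha+\theta b+\tfrac12\xi^2b^2,\qquad b(0)=0,\qquad\theta=\rho\xi u-1 .
$$
Put $\varpi^2=\theta^2-2\alpha\xi^2$ and $h(t)=\tanh(\varpi t/2)/\varpi$. The solution is $b=2\alpha h/(1-\theta h)$. Since $h(2t)=2h(t)/(1+\varpi^2h(t)^2)$, we obtain
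$$
b(2t)\big(\alpha-\tfrac12\xi^2b(t)^2\big)=2\alpha b(t)+\theta b(t)^2 .
$$
Thus (7.4) holds with
$$
P(u,w)=\alpha(u)(w_2-2w_1)+w_1^2\big(1-\rho\xi u-\tfrac12\xi^2w_2\big). \tag{7.5}
$$
In both cases, taking $T=0$ gives $P(u,0)\equiv0$.

Choose a nonzero smooth $g\ge0$ with compact support in the given ball, and let $\hat g$ be its Laplace transform. Add the signed density $\epsilon P(-\partial)g$, without compensation, to the Lévy measure in $F$. For small $\epsilon>0$ the sum is a nonnegative measure. The new parameters are therefore admissible in the sense of [11], and they define a process satisfying A3.

Integration by parts and $P(0,0)=0$ show that $R$ is unchanged and that $F$ becomes
$$
F'=F+\epsilon P\hat g\ne F .
$$
By (3.1) and (7.4), $A_T(u,0)$ and $B_T(u,0)$ are unchanged for small $u$. The law of $x_T$ is therefore unchanged in every state. In particular $\mathbb E'_ye^{x_T}=1$, and all surfaces agree. The kernels of each model solve (2.1) for the other. They are not all equal, because $F'\ne F$, so neither model is recoverable.

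In case (ii), the squared VIX at any fixed horizon equals $a_0+a\cdot y$ in both models, with $a_0\ge0$ and $a_1,a_2>0$. For $\vartheta>0$, both coordinates of $B_t(0,-\vartheta a)$ remain strictly negative, since zero is an equilibrium of each scalar equation. By (7.5), $P\hat g>0$ along this path. Hence (3.1) gives
$$
\mathbb E'_ye^{-\vartheta\,\mathrm{VIX}_s^2}>\mathbb E_ye^{-\vartheta\,\mathrm{VIX}_s^2},\qquad s>0,\ \vartheta>0 .
$$
The identity $\sqrt v=(2\sqrt\pi)^{-1}\int_0^\infty(1-e^{-\vartheta v})\vartheta^{-3/2}d\vartheta$ now yields $\mathbb E'_y\mathrm{VIX}_s<\mathbb E_y\mathrm{VIX}_s$. ∎

### 7.6. Proof of Theorem 4

*Step 1: the criterion.* Let $\mathcal Q_n^0$ be $\mathcal Q_n$ with each $\hat f_{j,T}(u)$ replaced by $\phi_T(iu,y_j)$. Let $e_n$ be the maximum, over all dates and maturities used, of
$$
\int|\hat f_{j,T}(u)-\phi_T(iu,y_j)|\,e^{-u^2}du .
$$
Then $\sup_\omega|\mathcal Q_n-\mathcal Q_n^0|\le2e_n$. Bound $e_n^2$ by the sum of the squares and apply Lemma 3 with $C_g=3(1+|u|)^3$. Condition (5.2) gives $\mathbb Ee_n^2\to0$.

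Let $j_n(y)$ be the first index of a point nearest to $y$ among $y_1,\dots,y_n$. Let $\omega_n^*$ be the image of $K_s(y_0;\cdot)$ under $(x,y)\mapsto(x,j_n(y))$. Then
$$
\mathcal Q_n^0(\omega_n^*)\le\iint\sup_{T\le\tau}\big|\phi_T(iu,y_{j_n(y)})-\phi_T(iu,y)\big|\,K_s(y_0;dx,dy)\,e^{-u^2}du .
$$
This tends to zero by the support condition, continuity in $(T,y)$ and dominated convergence. Hence $\mathcal Q^0_n(\hat\omega_n)\to0$ in probability. By passing to almost surely convergent subsequences, it suffices to treat a deterministic sequence with $\mathcal Q^0_n(\hat\omega_n)\to0$.

*Step 2: tightness.* Let $(r_n,\eta_n)$ have law $\widehat K_n$. For $T\in\bigcup_n\mathcal T_n$, let $\chi_{n,T}$ have, conditionally on this pair, the law of $x_T$ under $\mathbb Q_{\eta_n}$. The characteristic function of $r_n+\chi_{n,T}$ converges locally in $L^1$ to $\phi_{s+T}(i\,\cdot,y_0)$. By the truncation inequality for characteristic functions, $r_n+\chi_{n,T}$ is tight.

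If $E$ is compact, then $\eta_n$ is tight. Under A3, the variance of $x_T$ is affine in $y$. Hence $(\chi_{n,T}-\beta(T)\cdot\eta_n)/\sqrt{1+|\eta_n|}$ is bounded in $L^2$. Taking the difference between two maturities shows that
$$
\frac{(\beta(T)-\beta(T'))\cdot\eta_n}{\sqrt{1+|\eta_n|}}
$$
is tight. By A4, analyticity and the density of the maturities, the vectors $\beta(T)-\beta(T')$ span $\mathbb R^d$. So $\eta_n$ is tight in this case as well.

Weak continuity of $K_T$ now makes $\chi_{n,T}$ tight, and therefore $r_n$ is tight.

*Step 3: the limit.* Every weak limit point of $\widehat K_n$ satisfies (2.2) for almost all $u\in i\mathbb R$ and all $T\in\bigcup_n\mathcal T_n$. By continuity, it does so for all $u\in i\mathbb R$ and $T\in J$. The model is recoverable, by assumption or by Theorem 2. The limit point therefore equals $K_s(y_0;\cdot)$. ∎

### 7.7. Proof of Theorem 5

By Rolle's theorem, a nonzero linear combination of $r$ real exponentials has at most $r-1$ real zeros. Under (NR), a nonzero polynomial of degree at most $n$, evaluated at $\beta(T)$, is such a combination with $r\le\binom{n+d}{d}$. Consequently:

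($*$) No nonzero polynomial of degree at most $n$ vanishes at $\beta(T)$ for $\binom{n+d}{d}$ distinct values of $T$.

Apply ($*$) with $n=1$ to $0,T_1,\dots,T_d$. Since $\beta(0)=0$, the vectors $\beta(T_1),\dots,\beta(T_d)$ are linearly independent. Thus $z$ is invertible.

Let $\mathbf m$ be the finite vector of the moments $\mathbb E_{y_j}x_T^n$, for $n\le N$ and all observed dates and maturities. By Lemma 3, formula (5.1) estimates $\mathbf m$ with error $O_p(\sqrt\Delta)$. We express (5.3) as a function of $\mathbf m$ that does not depend on the model and is smooth near the true value. The plug-in estimator, set to zero where it is undefined, then has the stated rate.

*Step 1.* By (3.1), the cumulants of $x_{T_a}$ are affine in $y$, and hence in $z$. (This fact is used in [14] for parametric estimation.) The points $z(y_j)$ are part of $\mathbf m$ and are affinely independent. Interpolation across the dates therefore gives the cumulants for all $z$. Converting back gives the moments
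$$
\mu_{n,a}(z)=\mathbb E_yx_{T_a}^n,\qquad z=z(y),\quad n\le N .
$$
These are polynomials. In the coordinates $y$, the leading term of $\mu_{n,a}$ is $(\beta(T_a)\cdot y)^n$.

*Step 2.* Define $q_{n,a}(x,z)=\sum_l\binom nlx^{n-l}\mu_{l,a}(z)$. The Markov property gives
$$
\int q_{n,a}(x,z(y'))\,K_s(y_j;dx,dy')=\mathbb E_{y_j}x_{s+T_a}^n . \tag{7.6}
$$
The leading term of $q_{n,a}$ is $(x+\beta(T_a)\cdot y)^n$. For $a\le\binom{n+d}d$, the square matrix of monomials of degree at most $n$ at the points $\beta(T_a)$ is invertible, by ($*$). These leading terms therefore form a basis of the homogeneous polynomials of degree $n$ in $(x,y)$.

It follows that the $q_{n,a}$, with $0\le n\le N$ and $a\le\binom{n+d}d$, form a basis of the space $\mathcal P_N$ of polynomials of degree at most $N$. Solving (7.6) gives all joint moments of $(x_s,z(Y_s))$ up to order $N$ on each date.

*Step 3.* The joint cumulants are again affine in the initial state. A second interpolation gives the matrix, in the monomials of $(x,z)$, of the operator
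$$
\mathcal K_sg(x,z(y))=\mathbb E_y\,g(x+x_s,z(Y_s)),\qquad g\in\mathcal P_N .
$$
These operators form a matrix semigroup $\mathcal K_s=e^{s\mathcal G}$, as in [9]. By (3.1), $\mathcal G$ is obtained by differentiating in $(u,w)$ the identity
$$
\mathcal Ge^{ux+w\cdot y}=\big(F(u,w)+R(u,w)\cdot y\big)e^{ux+w\cdot y}. \tag{7.7}
$$
The part of $\mathcal G$ that preserves degree is $(c\cdot y)\partial_x+(M^\top y)\cdot\nabla_y$, and the remaining part lowers degree. The eigenvalues of $\mathcal G$ are thus integer combinations of the $\lambda_j$, and they are real. So $\mathcal G=s^{-1}\log\mathcal K_s$ with the principal logarithm, which is smooth near $\mathcal K_s$.

Finally, apply $\mathcal G$ to $x^{n_0}\prod_a(z_a-z_a(y_j))^{n_a}$ and evaluate at $(0,z(y_j))$. By (7.7), the result is a derivative of order at least three of the Lévy–Khintchine exponent at zero. It equals (5.3).

Each step consists of polynomial maps, inversion of a nonsingular matrix, or this logarithm. The composition is therefore smooth near the true $\mathbf m$. ∎

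### 7.8. Auxiliary results

**Lemma 1.** *Let $L$ generate a strongly continuous semigroup on $\mathcal C$ and have compact resolvent. For every eigenvalue $\lambda$, the function $U\mapsto\Theta_\lambda(0,U)$ does not vanish identically near zero.*

**Proof.** Suppose that it does, and write $\Pi(U)=\Pi(0,U)$.

*Step 1: a holomorphic family of eigenmeasures with zero mass.* We claim that, on some open ball $\mathcal U\subset\mathcal C$, there are holomorphic maps $\lambda(\cdot):\mathcal U\to\mathbb C$ and $\ell:\mathcal U\to\mathcal M\setminus\{0\}$ with
$$
(L^*+U)\ell(U)=\lambda(U)\ell(U),\qquad\langle\ell(U),1\rangle=0 . \tag{7.8}
$$

By (7.1) and the Cayley–Hamilton theorem, $g_0,\dots,g_{q-1}$ span a proper invariant subspace of $\operatorname{ran}\Pi(U)$. Its annihilator in $\operatorname{ran}\Pi(U)^*$ is nonzero and invariant under $L^*+U$, so it contains an eigenvector $\ell$. Moreover $\langle\ell,1\rangle=\langle\ell,g_0\rangle=0$. Thus (7.8) has a solution for each small $U$.

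To choose the solution holomorphically, apply $\Pi(U)^*$ to a fixed basis of $\operatorname{ran}\Pi_\lambda^*$. In the resulting basis, $L^*+U$ is a holomorphic $q\times q$ matrix $\mathsf A(U)$, and $\langle\cdot,1\rangle$ is a holomorphic row $\mathsf b(U)$. Near a point where $\mathsf A$ has the largest number of distinct eigenvalues, these eigenvalues are holomorphic functions $\lambda_i(U)$.

A ball around that point is covered by the finitely many closed sets on which
$$
\begin{pmatrix}\mathsf A(U)-\lambda_i(U)\\ \mathsf b(U)\end{pmatrix}
$$
has rank less than $q$. One of these sets has an interior point. On a smaller ball, the corresponding matrix has constant rank, attained by a fixed minor. Cramer's rule then gives a nonzero holomorphic kernel vector, which proves the claim.

*Step 2: a member that dominates the family.* We claim that there is $U_0\in\mathcal U$ such that $\ell(U)\ll|\ell(U_0)|$ for all $U\in\mathcal U$.

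The space $\mathcal C$ is separable and $\ell$ is norm continuous. Hence all $\ell(U)$ are absolutely continuous with respect to one finite measure $\varrho$. Regard $\ell$ as a holomorphic map into $L^1(\varrho)$, and set $S(U)=\{\ell(U)\ne0\}$.

For $U,U'\in\mathcal U$, put $U_t=U+t(U'-U)$. Apply Cauchy's formula on a contour around $[0,1]$, together with Fubini's theorem. This gives a version of $\ell(U_t)(y)$ that is holomorphic in $t$ for $\varrho$-almost every $y$. For almost every $y\in S(U)\cup S(U')$, this function has finitely many zeros in $[0,1]$. Fubini's theorem then yields, up to null sets,
$$
S(U_t)\supset S(U)\cup S(U')\qquad\text{for almost all }t\in[0,1]. \tag{7.9}
$$

By Fatou's lemma, $\sigma(U)=\varrho(S(U))$ is lower semicontinuous. The sets $\{\sigma>\sup\sigma-1/n\}$ are therefore open, and (7.9) shows that they are dense. By Baire's theorem, $\sigma$ attains its supremum at some $U_0$. Then (7.9) forces $S(U)\subset S(U_0)$ up to a null set, for every $U$. This proves the claim.

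*Step 3: an index bound.* Write $\ell_0=\ell(U_0)$, $\lambda_0=\lambda(U_0)$ and $G=L^*+U_0$. Define
$$
\mathcal N=\{\eta\in\mathcal M:\eta\ll|\ell_0|\},\qquad
\mathcal D=\{\eta\in\mathcal N\cap\operatorname{dom}L^*:\ G\eta\in\mathcal N,\ \langle\eta,1\rangle=0\}.
$$
The space $\mathcal N$ is closed in $\mathcal M$, and $\mathcal D$ is complete in the graph norm. The inclusion $\mathcal D\to\mathcal N$ is compact, because $L^*$ has compact resolvent.

For large real $\zeta$, the operator $\zeta-G$ is an isomorphism from $\operatorname{dom}L^*$ onto $\mathcal M$. Its restriction $\mathcal D\to\mathcal N$ is therefore injective with closed range. As $\zeta\to\infty$, strong continuity gives
$$
\zeta\,\big\langle(\zeta-G)^{-1}|\ell_0|,1\big\rangle=\big\langle|\ell_0|,\zeta(\zeta-L-U_0)^{-1}1\big\rangle\to\|\ell_0\|>0 .
$$
So, for large $\zeta$, the measure $|\ell_0|\in\mathcal N$ is not in the range of the restriction. The index of the restriction is thus at most $-1$.

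By (K2), $\lambda_0-G:\mathcal D\to\mathcal N$ also has closed range and index at most $-1$. Its kernel contains $\ell_0$. Hence its range has codimension at least two in $\mathcal N$.

*Step 4: contradiction.* Differentiate (7.8) at $U_0$ in a direction $H\in\mathcal C$. Since $L^*$ is closed, the derivative $\dot\ell$ lies in its domain, and
$$
(\lambda_0-G)\dot\ell=H\ell_0-\dot\lambda\,\ell_0,\qquad\langle\dot\ell,1\rangle=0 .
$$
Step 2 gives $\dot\ell\in\mathcal N$. The displayed equations then give $\dot\ell\in\mathcal D$.

The closed subspace $(\lambda_0-G)\mathcal D+\mathbb C\ell_0$ therefore contains $H\ell_0$ for every $H\in\mathcal C$. These measures are dense in $\mathcal N$, because $\mathcal C$ is dense in $L^1(|\ell_0|)$. So the range has codimension at most one, which contradicts Step 3. ∎

**Lemma 2.** *The models in Example 1 satisfy A1–A2.*

**Proof.** Let $L_0=\frac12\operatorname{div}(a\nabla)$, with the conormal boundary condition. It generates a strongly continuous analytic semigroup on $\mathcal C$, and its domain $D$ lies in $W^{2,p}$ for every finite $p$ [22, Section 3.1]. In particular, $D$ embeds compactly in $C^1(E)$.

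For $|u|<1$, the integral in (3.2) is the sum of multiplication by a continuous function and an integral operator with continuous kernel. It is holomorphic in $u$, and it is bounded on $\mathcal C$ and on every $L^p$. Hence $L(u)-L_0$ has relative bound zero. By (K1), $L(u)$ with domain $D$ generates an analytic semigroup, and its resolvent is compact.

Smooth functions that satisfy the boundary condition form a core. For such $f$, Itô's formula shows that
$$
e^{ux_t^0}f(Y_t)-\int_0^te^{ux_r^0}L(u)f(Y_r)\,dr
$$
is a local martingale. It is a martingale, because $x^0$ has bounded characteristics and its jump measure has uniformly bounded exponential moments of order two. The martingale property extends to $f\in D$ by closure. This identifies the semigroup with the one in A1.

It remains to prove that the generalized eigenfunctions are complete. We use Keldysh's theorem [23, Theorem 4.3]: a relatively compact perturbation of a self-adjoint operator whose resolvent lies in a Schatten class has a complete system of generalized eigenvectors. On $L^2(E)$, the operator $L_0$ has such a resolvent by Weyl's law, and $L-L_0$ is relatively compact. Completeness in $L^2$ follows.

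Let $\mathcal R$ be the $L^2$ resolvent of $L$ at a large positive point. By elliptic regularity and Sobolev embedding, some power $\mathcal R^n$ maps $L^2$ boundedly into $\mathcal C$. On $\mathcal C$, the operator $\mathcal R$ agrees with the resolvent considered above.

Each generalized eigenspace is mapped onto itself by $\mathcal R$, so it consists of generalized eigenfunctions in $\mathcal C$. The closure of their span in $\mathcal C$ contains $\mathcal R^nL^2$. This space contains the dense subspace $\mathcal R^n\mathcal C$. ∎

**Lemma 3.** *Suppose A5 holds, $0<\delta\le1$ and $\mathbb E_{y_j}e^{\delta|x_T|}\le\Lambda$. Let $g\in C^3(\mathbb R)$ satisfy $|g'(k)|+|g''(k)|+|g'''(k)|\le C_ge^{\delta|k|/2}$. Then*
$$
\mathbb E\big|\widehat E_{j,T}[g]-\mathbb E_{y_j}g(x_T)\big|^2\le C\,C_g^2\Lambda^2(\Delta+e^{-\delta\bar k}),
$$
*where $C$ depends only on $\delta$ and on the constant in A5.*

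**Proof.** Put $o(k)=e^{-k}O_T(k,y_j)$. For $k\le0$, $o(k)=\mathbb E_{y_j}(1-e^{x_T-k})^+$ is nondecreasing and at most $\Lambda e^{\delta k}$. For $k\ge0$, $o(k)=\mathbb E_{y_j}(e^{x_T-k}-1)^+$ is nonincreasing and at most $e^{-k}$.

Let $h=(g''-g')o$. The spanning formula of [7] reads $\mathbb E_{y_j}g(x_T)=g(0)+\int h\,dk$. We have $|h(k)|\le C_g\Lambda e^{-\delta|k|/2}$. Summing over unit intervals and using the monotonicity of $o$ shows that the total variation of $h$ is at most $CC_g\Lambda$.

The Riemann sum error in (5.1) is therefore at most $CC_g\Lambda\Delta$, and the truncation error is at most $CC_g\Lambda e^{-\delta\bar k/2}$. By A5, the noise has variance at most
$$
C\sum_l|h(k_{l-1})|^2(k_l-k_{l-1})^2\le CC_g^2\Lambda^2\Delta .
$$
Adding the three contributions gives the bound. ∎
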